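# The Price of Irreversibility in Subset Expansion: Minimax Regret under Arbitrary Taste Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that adds $n$ alternatives one at a time, can never remove them, learns from customer choices, and is judged by the revenue of its final set. For multinomial logit (MNL) demand and an additive objective, Hong, Jia, and Wang obtained regret of order $\sqrt n$, as in an ordinary bandit. They left open the revenue objective and the option to wait. We resolve both questions at the level of regret exponents, for mixed logit demand with a completely unknown taste distribution and an arbitrary candidate pool. In every fixed feature dimension, with $\tau\le n$ idle periods and an outside option of weight $v\le n$, the minimax regret is

$$n^{o(1)}\Big(\min\{n^{2/3},\,n/\sqrt\tau\}+v\Big).$$

A firm that can revise its set attains $\widetilde O(\sqrt n)$. MNL is exceptional: for $v=1$ and no waiting it admits $\widetilde O(\sqrt n)$ regret, whereas every nondegenerate bounded taste distribution, even one known up to translation, forces the exponent $2/3$. Our main methodological contribution is an exploration design, supported on a Cantor set, that an add-only policy can complete while its active set grows by only a constant factor. A stability argument shows that this design predicts the revenue of every feasible set at nearly the parametric rate.

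**Key words:** online learning, irreversible decisions, mixed logit choice model, minimax regret, Thompson sampling

## 1. Introduction

A firm that builds a store network or a product line commits to each addition before it knows how customers will respond. It learns from the alternatives already open and then operates the completed portfolio for a long time. Hong et al. (2026) formalize this problem as an *expansion bandit*. Under MNL demand with $d$ features, they show that Thompson sampling has Bayesian regret $\widetilde O(d\sqrt n)$ for the total attraction of the final set, and they prove a matching minimax lower bound. This is the rate of an ordinary linear bandit, so irreversibility appears to be free.

Total attraction is additive, so the merit of a candidate does not depend on what else is selected. Revenue lacks this property. Market share also loses it once customers have different tastes. Three obstacles then arise:

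- *Commitment.* Two portfolios can be almost equally good while their mixtures are bad.
- *Saturation.* A small network reveals little about cannibalization in a large one.
- *Inertia.* Substitution patterns are learned by varying the composition of the active set. Without removals, each substantial change of composition multiplies the size of the set.

We ask what irreversibility costs in the presence of these obstacles, and how much of that cost can be avoided by waiting.

### 1.1. Our Contributions

The table gives the minimax revenue regret up to factors $n^{o(1)}$. With reversible decisions, $\widetilde O(\sqrt n)$ is attainable in every case.

| Demand model | No waiting | Up to $\tau$ idle periods |
|---|---|---|
| MNL, $v=1$ | $\sqrt n$ | $\sqrt n$ |
| Any nondegenerate tastes known up to translation, $v=1$ | $n^{2/3}$ | $\min\{n^{2/3},n/\sqrt\tau\}$ |
| Completely unknown tastes, $1\le v\le n$ | $n^{2/3}+v$ | $\min\{n^{2/3},n/\sqrt\tau\}+v$ |

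**The minimax exponent for nonparametric mixed logit.** Theorem 1 establishes the last row. Commitment and saturation each contribute one term, and inertia costs nothing in the exponent. The upper bound needs no assumption on the taste distribution or the features beyond boundedness. It does not depend on the size of the pool.

**A dichotomy that isolates MNL.** Theorem 2 establishes the first two rows. For MNL we give a Thompson sampling policy for revenue, the first problem left open by Hong et al. (2026). The last column answers their second question under a deadline. Waiting improves the exponent only when tastes are heterogeneous and $\tau$ exceeds $n^{2/3}$.

**Limits for market share.** The effect of heterogeneity does not depend on prices. With two unknown customer segments, regret under the intrinsic-quality criterion of Hong et al. (2026) is linear. When $v=n$ and tastes are unrestricted, no policy approaches the best market share at a polynomial rate.

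### 1.2. Paper Structure

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 states the main theorems. Section 5 presents the lower bounds and Section 6 the algorithms. Section 7 concludes. Supporting proofs are in the appendices.

## 2. Related Work

**Irreversible learning.** The closest work is Hong et al. (2026). We adopt their model, and our MNL analysis uses their information inequality and their separation of action and parameter uncertainty. Jacquillat and Li (2026) study irreversible openings toward a coverage target, with success-or-failure feedback from each facility. Ozbay and Kamble (2020) obtain a $T^{2/3}$ rate for bandits scored by the largest total reward of a single arm. Their commitment tradeoff also drives Proposition 1. In our setting it is produced by any amount of taste heterogeneity, and it survives continued feedback from earlier selections.

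**Learning with choice-based feedback.** Online assortment learning has been studied under MNL (Agrawal et al. 2019), nested logit (Chen et al. 2021), and observed customer types (Kallus and Udell 2020). Ahmadnejadsaein et al. (2026) design a few MNL experiments that precede a final assortment decision. All of these models allow products to be withdrawn. Mixed logit is the standard flexible choice model (McFadden and Train 2000). Fox et al. (2012) identify its taste distribution by recovering moments from derivatives of shares. Lemma 2 is a quantitative use of that idea, with the composition of the active set as the only source of variation.

**Techniques.** Real Julia sets of rescaled Chebyshev polynomials appear in Barnsley et al. (1985). Our design is motivated by the existence of nonpluripolar curves (Diederich and Fornæss 1982), and we prove the finite statement we need directly. The saturation bound uses moment matching, as in Lepski et al. (1999). The MNL policy combines the linearization of Dinkelbach (1967) with the random exchange argument of Buchbinder et al. (2014).

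## 3. Model

### 3.1. Subset Expansion with Waiting

A finite pool $\mathcal N$ contains at least $n$ candidates. Candidate $i$ has a known feature $x_i\in\mathbb R^d$ and a known revenue $r_i$. The active set starts empty. In each period the learner either adds one new candidate or stays idle, and then observes feedback. It may be idle at most $\tau$ times. The process ends with a set $\widehat S$ of size $n$.

### 3.2. Poisson–Mixed-Logit Feedback Model

Customers arrive at an unknown Poisson rate $\lambda$ per period. Each draws an unobserved taste $\theta$ from an unknown distribution $\mu$. Given the active set $S$, the customer chooses $i\in S$ with probability

$$p_i(S;\theta)=\frac{w_i(\theta)}{v+W_S(\theta)},\qquad w_i(\theta)=e^{x_i^\top\theta},\qquad W_S=\sum_{j\in S}w_j .$$

Here $v$ is the known weight of the outside option. The learner observes only the inside counts. These are independent Poisson variables with means $\lambda\int p_i(S;\theta)\,d\mu$. The model of Hong et al. (2026) has $v=1$, $\tau=0$, and $\mu$ a point mass.

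**Assumption 1 (Boundedness).** *We have $\|x_i\|_2\le1$, $r_i\in[0,1]$, $\lambda\in[\underline\lambda,\overline\lambda]\subset(0,\infty)$, $1\le v\le n$, and $0\le\tau\le n$. The distribution $\mu$ belongs to the set $\mathcal P$ of all probability measures on the unit ball $\Theta\subset\mathbb R^d$.*

Assumption 1 holds throughout, and $n$ is sufficiently large. Unless stated otherwise, constants $c,C>0$ and $O(\cdot)$ terms may depend on $d,\underline\lambda,\overline\lambda$ and on the quantities $\varepsilon,\xi$ introduced below. They never depend on $n,v,\tau$, or the pool.

### 3.3. Objective and Regret

Let $R_S(\theta)=\sum_{i\in S}r_ip_i(S;\theta)$ and $F(S)=\lambda\int R_S\,d\mu$. For a class $\mathcal M\subseteq\mathcal P$, define

$$\mathrm{Regret}_n=n\Big(\max_{|S|=n}F(S)-\mathbb E F(\widehat S)\Big),\qquad \mathfrak R_n(\mathcal M)=\sup_{\text{pools}}\ \inf_{\text{policies}}\ \sup_{\lambda,\ \mu\in\mathcal M}\mathrm{Regret}_n .$$

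Thus regret is the revenue lost over $n$ operating periods. The criterion $nF$ ranks sets exactly as revenue does. It has full resolution in the sense of Hong et al. (2026) whenever two feasible sets differ in revenue by a constant.

We often use the elementary bound, valid for nonzero nonnegative vectors,

$$\Big\|\frac{z}{\|z\|_1}-\frac{z'}{\|z'\|_1}\Big\|_1\le\frac{2\|z-z'\|_1}{\|z\|_1}.\tag{1}$$

In particular, replacing one member of a size-$n$ set changes $nF$ by $O(1)$.

## 4. The Price of Irreversibility

Put $m^\star=\min\{n^{2/3},n/\sqrt\tau\}$, with $m^\star=n^{2/3}$ when $\tau=0$. Note that $m^\star\ge\sqrt n$.

**Theorem 1 (Minimax Regret under Unknown Tastes).** *For every $d\ge1$ and $\varepsilon>0$,*

$$c\Big(m^\star(\log n)^{-1/3}+v\,e^{-C\sqrt{\log n}}\Big)\le\mathfrak R_n(\mathcal P)\le C\,n^{\varepsilon}(m^\star+v).$$

For a fixed random vector $\xi$ with $\|\xi\|_2\le1/3$, let $\mathcal M_\xi$ consist of the laws of those translates $\theta_0+\xi$ that are supported in $\Theta$. A constant $\xi$ gives the MNL model.

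**Theorem 2 (Dichotomy).** *Let $v=1$.*

*(a) If $\xi$ is constant, then $c\sqrt n\le\mathfrak R_n(\mathcal M_\xi)\le Cd\sqrt n\log n$, with $c,C$ independent of $d$.*

*(b) Otherwise, $c\,m^\star(\log n)^{-1/3}\le\mathfrak R_n(\mathcal M_\xi)\le Cn^\varepsilon m^\star$ for every $\varepsilon>0$.*

The lower bounds follow from Propositions 1 and 2, and the upper bounds from Theorems 3 and 4.

**Remark 1 (The reversible benchmark).** For $Z\in[1/e,e]$ and $D=\lceil e^2\log n\rceil$,

$$\frac1Z=\frac1e\sum_{j=0}^{D}(1-Z/e)^j+O(1/n).\tag{2}$$

Apply this to $Z=(v+W_S)/(v+n)$ and replace each $w_i$ by its Taylor polynomial of degree $D$. Every $R_S$ with $|S|=n$ is then within $O(1/n)$ of a polynomial in $\theta$ of degree $O(\log^2n)$. A maximum-volume subfamily of these polynomials has $O(\log^{2d}n)$ members and spans the rest with coefficients in $[-1,1]$ (Awerbuch and Kleinberg 2008). A learner free to offer any set can divide $n$ periods among the corresponding sets. It thereby estimates all revenues to within $\widetilde O(n^{-1/2})$ and has regret $\widetilde O(\sqrt n)$, for every $\mu$ and $v$.

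## 5. Regret Lower Bounds

**Proposition 1 (Commitment).** *If $\xi$ is not constant, then $\mathfrak R_n(\mathcal M_\xi)\ge c\,m^\star(\log n)^{-1/3}$. If $\xi$ is constant, then $\mathfrak R_n(\mathcal M_\xi)\ge c\sqrt n$.*

In the hard instance, half of the optimal set is known in advance. The learner could therefore open a few test candidates and watch them while adding the known half. Information dilution defeats this strategy: without idle periods, $m$ test candidates receive only $O(m\log n)$ customers in expectation.

**Proposition 2 (Saturation).** $\mathfrak R_n(\mathcal P)\ge v\,e^{-C\sqrt{\log n}}$.

Here two taste distributions agree on many moments. They are indistinguishable until the informative part of the active set has size $v/n^{o(1)}$.

For market share, let $\bar p_0(S)=\int v/(v+W_S)\,d\mu$ and $F^{IQ}(S)=v(1-\bar p_0(S))/\bar p_0(S)$. This criterion ranks sets by market share. Under MNL it equals the total attraction studied by Hong et al. (2026).

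**Proposition 3 (Market Share).** *Let $d\ge2$. In each case below there are a pool and two taste distributions such that every policy has the stated loss under one of them.*

*(a) If $v=1$ and $\tau=0$, the expected shortfall in $F^{IQ}$ is at least $cn$. Each distribution has two atoms.*

*(b) If $v=n$, the expected shortfall in the market share $1-\bar p_0$ is at least $e^{-C\sqrt{\log n}}$.*

The three proofs are in Appendix A.

## 6. Algorithms

### 6.1. Explore-then-Exploit with a Cantor Pilot (ETE-CP)

The policy divides the pool into a bounded number of groups, runs a pilot that varies their proportions, and then optimizes a fitted model.

#### 6.1.1. Notation

For groups $G_1,\dots,G_k$ and a composition $\nu$ in the probability simplex $\mathbb S_k\subset\mathbb R^k$, write

$$Z_a=\frac1{|G_a|}\sum_{i\in G_a}w_i,\qquad Z_\nu=\sum_{a=1}^k\nu_aZ_a .$$

These functions map $\Theta$ into $[1/e,e]$. A *ratio* is a function $Z_{\nu'}/Z_\nu$ with $\nu,\nu'\in\mathbb S_k$. For $B\ge1$, define

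$$\|f\|_B=\inf\sum_\Pi|c_\Pi|B^{\deg\Pi}.$$

The infimum is over finite representations $f=\sum_\Pi c_\Pi\Pi$ in which each $\Pi$ is a product of $\deg\Pi\ge0$ ratios. This quantity is subadditive and submultiplicative.

#### 6.1.2. Exploration and Stability

Moving from composition $\nu$ to $\nu'$ by additions alone multiplies the size of the set by at least $\max_a\nu_a/\nu'_a$. The first lemma gives an interpolation design for which the product of these factors is bounded, whatever the degree.

**Lemma 1 (Cantor tour).** *For every $k\ge1$ and $\varepsilon>0$ there is $C_0\ge1$ with the following property. For each integer $D\ge1$ there are distinct $\nu^1,\dots,\nu^K\in\mathbb S_k$, with $K\le C_0D^k$ and $\nu^{K+1}:=\nu^1$, such that:*

*(i) every coordinate satisfies $\nu^p_a\ge1/C_0$;*

*(ii) $\prod_{p=1}^K\max_a\nu^p_a/\nu^{p+1}_a\le C_0$;*

*(iii) $\max_{\mathbb S_k}|Q|\le C_0e^{\varepsilon D}\max_p|Q(\nu^p)|$ for every polynomial $Q$ of degree at most $D$.*

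The second lemma passes from ratios to their products. Its constant $B$ does not depend on the number of groups, which allows us to choose the groups after $B$.

**Lemma 2 (Products of ratios).** *For every $\varepsilon\in(0,1)$ there is $B\ge1$, depending only on $\varepsilon$, with the following property. Let $\sigma$ be a signed measure on $\Theta$ of total variation at most $1$, and let $\eta\ge1/n$. If $|\int U\,d\sigma|\le\eta$ for every ratio $U$, then $|\int f\,d\sigma|\le n^\varepsilon\eta\|f\|_B$ for every finite combination $f$ of products of ratios.*

Replacing each candidate by its group average would cause a constant error. The third lemma removes that error by using ratios of nearby groups as analytic coordinates for the taste vector.

**Lemma 3 (Grouping).** *For every $B\ge1$ and $\varepsilon\in(0,1)$ there is $C_1=C_1(d,B,\varepsilon)$ with the following property. Take any pool with features in $\Theta\cap n^{-1}\mathbb Z^d$ and any $M\ge1$. One can discard at most $C_1M\log n$ candidates and partition the rest into at most $C_1$ groups, each of size at least $M$, so that for every nonempty set $S$ of retained candidates, the function*

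$$R^0_S=\frac{\sum_{i\in S}r_iw_i}{\sum_{i\in S}w_i}$$

*is uniformly within $4/n$ of some $f$ with $\|f\|_B\le2Bn^\varepsilon$.*

The proofs are in Appendix B. We also use the Steinitz lemma (Grinberg and Sevast'yanov 1980). It states that vectors of norm at most $1$ that sum to zero in an $L$-dimensional normed space can be ordered so that every partial sum has norm at most $L$.

Apply it to the degree-$D$ Taylor polynomials of $w_i-Z_a$, $i\in G_a$, with the supremum norm on $\Theta$ and $D=\lceil e^2\log n\rceil$. The dimension is at most $(D+1)^d$, and each truncation error is $O(1/n)$. Each group therefore has an ordering $i_1,i_2,\dots$ with

$$\sup_\Theta\Big|\sum_{j\le s}w_{i_j}-sZ_a\Big|\le C\log^dn\qquad\text{for all }s\le\min\{n,|G_a|\}.\tag{3}$$

#### 6.1.3. The Policy and Its Regret

Fix $\varepsilon\in(0,1)$. Take $B$ from Lemma 2 and then $C_1$ from Lemma 3. Let $C_0$ be valid in Lemma 1, with $\varepsilon/8$ in place of $\varepsilon$, for all $k\le C_1$. Set

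$$\Lambda=2C_0,\quad q=\lceil1/\varepsilon\rceil,\quad D=\lceil e^2\log n\rceil,\quad m=n^\varepsilon(m^\star+v),\quad M=\lceil\Lambda^qm\rceil .$$

**Algorithm 1 (ETE-CP).**

1. *Group.* Round the features toward zero to $n^{-1}\mathbb Z^d$, apply Lemma 3, and order the $k$ groups as in (3). The functions $Z_a$ and $R_S^0$ refer to the rounded features. If $M\ge n/2$ or at least $n/2$ candidates are discarded, select any set and stop.

2. *Plan.* Take the $K$ compositions of Lemma 1 and repeat each one $T$ times consecutively, where
$$T=\max\{\lfloor m/(kK)\rfloor,\ \lfloor\tau/(qK)\rfloor\}.$$
Relabel this list $\nu^1,\dots,\nu^P$, with $P=KT$ and $\nu^{P+1}=\nu^1$. Put $t_1=m$ and $t_{p+1}=(t_p+m/P)\max_a\nu^p_a/\nu^{p+1}_a$.

3. *Pilot.* For each lap $j=0,\dots,q-1$ and each $p=1,\dots,P$, add candidates until the first $\lfloor\Lambda^jt_p\nu^p_a\rfloor$ members of every group $a$ are active. If no addition is needed, stay idle for one period. Record the feedback of the last period.

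4. *Fit.* For each group $a$, composition $\nu$, and lap $j$, let $Y_{a\nu j}$ be the group's total count averaged over the $T$ corresponding records. Let $g_{a\nu j}(\theta)$ be its total choice probability averaged over the same records. Choose $(\hat\lambda,\hat\mu)\in[\underline\lambda,\overline\lambda]\times\mathcal P$ to minimize $\max_{a,\nu,j}|Y_{a\nu j}-\hat\lambda\int g_{a\nu j}\,d\hat\mu|$.

5. *Complete.* Expand to the size-$n$ superset of the pilot with the highest revenue under $(\hat\lambda,\hat\mu)$.

The minimum in the fitting step exists by weak compactness of $\mathcal P$.

**Theorem 3 (Regret of ETE-CP).** *For every pool, every $\lambda$, and every $\mu\in\mathcal P$, Algorithm 1 is feasible and satisfies $\mathrm{Regret}_n\le Cn^{4\varepsilon}(m^\star+v)$.*

*Proof.* If the algorithm stops in its first step, then $n\le CM\log n$ and the bound is trivial. Assume otherwise.

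*Step 1 (feasibility).* Each factor $\max_a\nu^p_a/\nu^{p+1}_a$ is at least $1$, so Lemma 1(ii) gives $t_{P+1}\le2C_0m=\Lambda m$. The targets $\Lambda^jt_p\nu^p$ are therefore coordinatewise nondecreasing, also between laps. Their coordinate sums are at most $M$, so no group is exhausted.

Consecutive sums differ by at least $m/P$. If $T=\lfloor m/(kK)\rfloor$, then $m/P\ge k$ and every target requires an addition. Otherwise at most $qKT\le\tau$ idle periods are used. In both cases $T\ge c(m+\tau)/K$.

*Step 2 (statistical error).* Define

$$\sigma=\frac{\hat\lambda\hat\mu-\lambda\mu}{2\overline\lambda},\qquad\eta_0=\max_{a,\nu,j}\Big|\int g_{a\nu j}\,d\sigma\Big| .$$

The pilot is deterministic, so $Y_{a\nu j}$ has mean $\lambda\int g_{a\nu j}\,d\mu$ and variance at most $\overline\lambda/T$. There are $kqK$ such statistics, and the fitted model matches them at least as well as the true one. Hence

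$$\mathbb E\eta_0\le C\sqrt{K/T}\le CK/\sqrt{m+\tau}.\tag{4}$$

*Step 3 (removing the outside option).* Rounding changes each $w_i$ by $O(1/n)$. By (1) and (3), uniformly on $\Theta$,

$$g_{a\nu j}=\frac1T\sum_{p:\,\nu^p=\nu}\frac{\nu_aZ_a}{\Lambda^{-j}v/t_p+Z_\nu}+O\Big(\frac{\log^dn}{m}\Big).$$

Solve a Vandermonde system for constants $\gamma_0,\dots,\gamma_{q-1}$ with $\sum_j\gamma_j\Lambda^{-jl}=\mathbb I\{l=0\}$ for $0\le l<q$. Expand each fraction in powers of $\Lambda^{-j}v/t_p\le n^{-\varepsilon}$. The remainder after $q$ terms is $O(1/n)$. Therefore

$$\sum_j\gamma_jg_{a\nu j}=\nu_aZ_a/Z_\nu+O(m^{-1}\log^dn).$$

By Lemma 1(i), $|\int Z_a/Z_\nu\,d\sigma|\le C(\eta_0+m^{-1}\log^dn)$ at every composition of the tour.

*Step 4 (all compositions).* By (2), the map $\nu\mapsto\int Z_a/Z_\nu\,d\sigma$ is within $O(1/n)$ of a polynomial of degree at most $D$ on $\mathbb S_k$. Apply Lemma 1(iii), noting that $e^{\varepsilon D/8}\le Cn^\varepsilon$, and take convex combinations over $a$. Every ratio $U$ then satisfies

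$$\Big|\int U\,d\sigma\Big|\le\eta:=Cn^\varepsilon\big(\eta_0+m^{-1}\log^dn\big).$$

We may take $C\ge1$, so that $\eta\ge1/n$.

*Step 5 (all sets).* Let $|S|=n$, and let $S'$ be its retained part, which is nonempty. By (1), $|R_S-R^0_{S'}|\le C(v+M\log n)/n$. Lemmas 2 and 3 give

$$\max_{|S|=n}\Big|\int R_S\,d\sigma\Big|\le Cn^{2\varepsilon}\eta+\frac{C(v+M\log n)}n.\tag{5}$$

*Step 6 (regret).* Some size-$n$ superset of the pilot differs from an optimal set by at most $M$ replacements. Comparing $\widehat S$ with this superset and using (5) gives

$$\mathrm{Regret}_n\le C(v+M\log n)+Cn^{1+2\varepsilon}\,\mathbb E\eta .$$

Since $m\ge m^\star\ge\sqrt n$, both $n/\sqrt{m+\tau}$ and $n/m$ are at most $m^\star$. Since $K$ is polylogarithmic in $n$, the claim follows from (4). □

### 6.2. Thompson Sampling with Random Completion

Under MNL, the learner can follow a plan one candidate at a time and pay only the corresponding fraction of its error. Let $S_t$ be the active set after $t$ additions, and put

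$$V_t(\theta)=\max\{R_S(\theta):S\supseteq S_t,\ |S|=n\}.$$

**Lemma 4 (Random completion).** *Fix $\theta$, $t<n$, and a size-$n$ set $\widetilde S\supseteq S_t$. If the next addition is uniform on $\widetilde S\setminus S_t$, then*

$$\mathbb E[V_t(\theta)-V_{t+1}(\theta)]\le\frac{e^2}{n-t}\big(V_t(\theta)-R_{\widetilde S}(\theta)\big).$$

**Algorithm 2.** In each period, sample $\tilde\theta$ from the posterior. Find a size-$n$ superset $\widetilde S$ of the active set that maximizes $R_S(\tilde\theta)$. Add a uniformly random new member of $\widetilde S$, and update the joint posterior of $(\lambda,\theta)$.

**Theorem 4 (Revenue under MNL).** *Let $v=1$. For any prior on a finite set $\Xi$ of pairs $(\lambda,\theta)$, Algorithm 2 has Bayesian regret at most $C\sqrt{nd\log n\,(1+\log|\Xi|)}$. Moreover, for every pool some policy has regret at most $Cd\sqrt n\log n$ under all MNL models. Here $C$ depends only on $\underline\lambda$ and $\overline\lambda$.*

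Both proofs are in Appendix C.

## 7. Conclusion

We determined the minimax exponent of irreversible revenue maximization under mixed logit demand with unknown tastes. The square-root rate of the MNL model extends to revenue, but any taste heterogeneity destroys it unless the learner can wait. Waiting for $n$ periods removes the cost of commitment and leaves the cost of saturation unchanged.

Our analysis leaves a subpolynomial gap between the bounds. Its constants are large and are useful only for fixed $d$. The guarantees are also purely statistical: we make no claim about running time, and mixed logit assortment optimization is NP-hard in general (Rusmevichientong et al. 2014). Efficient policies and sharp dependence on a growing dimension remain open.

## Appendix A: Supporting Material for Section 5

### A.1. A Two-Point Bound

Fix $\lambda$. Each instance below has *signed* candidates of two types, $+$ and $-$, and two taste distributions $\mu_\pm$. One type is *wrong* under $\mu_+$, and the other is wrong under $\mu_-$. If $\bar p_i^\pm$ are the mixed choice probabilities, the one-period KL divergence is at most $\lambda\sum_i(\bar p_i^+-\bar p_i^-)^2/\bar p_i^-$.

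**Lemma 5.** *Suppose every feasible set contains at least $m$ signed candidates. Suppose also that, along every path, the one-period divergences sum to at most $\mathcal K$ over the periods with fewer than $m$ signed candidates active. Then, under one of $\mu_\pm$, the final set contains at least $m/2$ wrong candidates with probability at least $e^{-\mathcal K}/4$.*

*Proof.* Stop the history when the $m$-th signed candidate is selected, before that period's feedback. By the chain rule, the two laws of the stopped history have divergence at most $\mathcal K$. Let $E$ be the event that at least half of these $m$ candidates are wrong under $\mu_+$. On $E^c$, at least half are wrong under $\mu_-$. The Bretagnolle–Huber inequality gives $\mathbb P_+(E)+\mathbb P_-(E^c)\ge e^{-\mathcal K}/2$. □

### A.2. The Revenue Instance

Fix a unit vector $u$, and write $b=u^\top\theta$ and $l=\lfloor n/2\rfloor$. The pool has $n-l$ *premium* candidates with feature $0$ and revenue $1$. It also has $l$ candidates of each type $\pm$, with feature $\pm u$ and revenue $0$.

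A feasible set that contains every premium candidate, and whose signed part has a fraction $s$ of type $+$, has revenue $\lambda\frac{n-l}{l}f(s)$, where

$$f(s)=\mathbb E_\mu\frac1{\alpha+se^b+(1-s)e^{-b}},\qquad\alpha=\frac{v+n-l}l\in[1,5].$$

Differentiation gives $f''\ge2\kappa$ with $\kappa=c\,\mathbb E_\mu b^2$. Also,

$$\Gamma(\mu):=f(0)-f(1)=\mathbb E_\mu\frac{2\sinh b}{\alpha^2+1+2\alpha\cosh b}.$$

The integrand equals $(\alpha+e^{-b})^{-1}-(\alpha+e^b)^{-1}$. It is odd and has derivative at least $c$ on $[-1,1]$. Call type $+$ wrong if $\Gamma>0$, and type $-$ wrong if $\Gamma<0$. If the wrong type has fraction $s'$, then $f$ falls short of its maximum by at least $s'|\Gamma|+\kappa s'(1-s')$.

Let $m\le l$, and take any feasible set with at least $m/2$ wrong candidates. Replace signed candidates by unused premium ones until $l$ signed candidates remain, removing wrong ones last. Revenue can only increase, and the result has $s'\ge m/(2l)$. The shortfall bound is concave in $s'$, so it suffices to evaluate it at $m/(2l)$ and at $1$. The original set therefore loses at least

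$$c\min\{(\kappa+|\Gamma|)m,\ n|\Gamma|\}\tag{6}$$

on the scale $nF$.

### A.3. Proof of Proposition 1

Choose $u$ so that $u^\top\xi$ is nonconstant, if this is possible. By continuity, $\Gamma$ vanishes at the law of $\xi+t_0u$ for some $|t_0|\le1/3$. For $0<\Delta\le1/3$, let $\mu_\pm\in\mathcal M_\xi$ be the laws of $\xi+(t_0\pm\Delta)u$. Then $\pm\Gamma(\mu_\pm)\ge c\Delta$ and $\kappa\ge c\operatorname{Var}(u^\top\xi)$.

Consider an active set of size $s\ge1$ with $j$ signed candidates. Their total choice probability is at most $e^2j/s$. The derivative of $\log p_i$ in $b$ has absolute value at most $2$ for a signed candidate, and at most $e^2j/s$ for a premium one. The one-period divergence is thus at most $C\Delta^2j/s$.

Each size is reached by exactly one addition, and there are at most $\tau$ idle periods. Lemma 5 therefore applies with

$$\mathcal K=C\Delta^2\big(\min\{n,m\log n\}+\tau\big).$$

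For nonconstant $\xi$, take $m=\lceil m^\star(\log n)^{-1/3}\rceil$ and $\Delta=(m\log n+\tau)^{-1/2}$. Then $\mathcal K\le C$ and $n\Delta\ge c\,m^\star(\log n)^{-1/3}$, so (6) gives the claim. For constant $\xi$, take $m=l$ and $\Delta=n^{-1/2}$. □

### A.4. Proof of Proposition 2

Let $J=\lceil\sqrt{\log n}\rceil$ and $m=\lceil ve^{-J-1}\rceil\le l$. For $0\le j\le J$, put $y_j=5/4+j/(4J)$, and define $b_j\in[\log2,1]$ by $\cosh b_j=y_j$. Let $\mu_+$ give the point $(-1)^jb_ju$ a mass proportional to $\binom Jj/\sinh b_j$. The normalizing constant $A$ is at most $\frac43 2^J$. Let $\mu_-$ be the reflection of $\mu_+$. For every function $\phi$,

$$\mathbb E_+[\sinh b\ \phi(\cosh b)]=\frac1A\sum_{j=0}^J(-1)^j\binom Jj\phi(y_j).\tag{7}$$

The sum vanishes for polynomials of degree less than $J$. Since $\sinh(jb)/\sinh b$ is a polynomial of degree $j-1$ in $\cosh b$, we obtain $\mathbb E_+e^{jb}=\mathbb E_-e^{jb}$ for all integers $|j|\le J$.

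Next put $\alpha'=(\alpha^2+1)/(2\alpha)\le2.6$ and take $\phi(y)=1/(\alpha(y+\alpha'))$ in (7). This gives

$$\Gamma(\mu_+)=-\Gamma(\mu_-)=\frac{J!\,(4J)^{-J}}{A\alpha\prod_{j=0}^J(y_j+\alpha')}\ge e^{-CJ}.$$

Suppose fewer than $m$ signed candidates are active. Their total attraction $X$ is at most $ve^{-J}$. Let $v'$ be $v$ plus the number of active premium candidates. For $w\in\{1,e^b,e^{-b}\}$,

$$\frac w{v'+X}=\frac w{v'}\sum_{j<J}\Big(-\frac X{v'}\Big)^j+\frac w{v'+X}\Big(-\frac X{v'}\Big)^J.\tag{8}$$

The first term has the same mean under $\mu_+$ and $\mu_-$. Hence $|\bar p_i^+-\bar p_i^-|\le e^{-J^2}(\bar p_i^++\bar p_i^-)$, and each such period has divergence $O(n^{-2})$. There are at most $2n$ periods, and $\kappa\ge c$. Lemma 5 and (6) give regret at least $c\min\{m,ne^{-CJ}\}$, which proves the claim. □

### A.5. Proof of Proposition 3

Use two feature coordinates. The pool has $n$ candidates of each type, with features $(1,\pm1)/\sqrt2$. Let $L\sim\mathrm{Binomial}(J,1/2)$ and $z=1+L/(2J)$. Under $\mu_\pm$, put $\chi=\pm(-1)^L$ and $\theta=\sqrt2(\log z,\chi\delta)$, where $0<\delta\le1/2$. Then $\theta\in\Theta$, and the two types have attractions $ze^{\chi\delta}$ and $ze^{-\chi\delta}$.

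Put $\alpha=v/n$. A final set with a fraction $(1+s)/2$ of type $+$ has $\bar p_0=\alpha g(s)$ and $F^{IQ}=n/g(s)-v$, where

$$g(s)=\mathbb E\frac1{\alpha+z(\cosh\delta+\chi s\sinh\delta)}\in[c,C].$$

With $\phi(z)=z/(\alpha+z)^2$, we have $g'(s)=-\sinh\delta\,\big(\mathbb E[\chi\phi(z)]+O(\delta)\big)$, uniformly in $s\in[-1,1]$ and $J$.

Let $\gamma=|\mathbb E[(-1)^L\phi(z)]|$, and take $\delta$ to be a small constant multiple of $\gamma$. Then $|g'|\ge c\gamma^2$, and $g'$ has opposite constant signs under $\mu_+$ and $\mu_-$. Each wrong candidate thus costs at least $c\gamma^2$ in $F^{IQ}$ and at least $c\alpha\gamma^2/n$ in market share.

*(a)* Take $J=1$ and $m=n$. Then $\gamma\to1/6$ as $n\to\infty$. In an active set of size $t$, each choice probability is a function of $\chi$ alone, up to a factor $1+O(1/t)$. The sign $\chi$ is uniform under both distributions. Hence $\mathcal K\le C\sum_tt^{-2}\le C$, and Lemma 5 gives the claim.

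*(b)* Take $J=\lceil\sqrt{\log n}\rceil+2$ and $m=\lceil ne^{-J-1}\rceil$. Here $\alpha=1$, and $|\phi^{(J)}(z)|=J!(J-z)/(1+z)^{J+2}$ on $[1,3/2]$. The mean value theorem for finite differences gives

$$\gamma\ge(4J)^{-J}J!\,3^{-J-2}\ge e^{-CJ}.$$

Since $\mathbb E[(-1)^Lz^j]=0$ for $j<J$, every polynomial of degree less than $J$ in the two attractions has the same mean under $\mu_\pm$. Apply (8) with $J-1$ in place of $J$. While fewer than $m$ candidates are active, the choice probabilities agree up to a factor $1+O(e^{-J(J-1)})=1+O(1/n)$. Lemma 5 gives an expected shortfall of at least $c\gamma^2m/n\ge e^{-C\sqrt{\log n}}$. □

## Appendix B: Supporting Material for ETE-CP

We use two classical facts (see Borwein and Erdélyi 1995). Let $Q$ have degree at most $D$ and satisfy $|Q|\le1$ on $[-1,1]$. Markov's inequality states that $|Q'|\le D^2$ on $[-1,1]$. Bernstein's lemma states that $|Q|\le\varrho^D$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$.

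### B.1. Proof of Lemma 1

The case $k=1$ is trivial. Otherwise choose an integer $b\ge2$ so large that $A=2b^k$ satisfies $8k\log(2A)\le\varepsilon b$. After enlarging $C_0$, we may assume $D\ge b$.

*Step 1 (nodes).* Let $\mathsf T_b$ be the Chebyshev polynomial of degree $b$, and put $\varphi=A\mathsf T_b$. The set $\varphi^{-1}[-1,1]$ consists of $b$ disjoint closed intervals in $(-1,1)$, each mapped bijectively onto $[-1,1]$. The identity $\mathsf T_b(\cos\beta)=\cos b\beta$ shows that on these intervals

$$|\varphi'|\ge Ab\sqrt{1-A^{-2}}\ge A.$$

The preimage of $[-1,1]$ under the iterate $\varphi^{\circ i}$ therefore consists of $b^i$ *level-$i$ intervals*, each of length at most $2A^{-i}$. The levels are nested.

Choose $j\ge1$ with $b^j\le D+1<b^{j+1}$, and put $b'=\lceil(D+1)/b^j\rceil\le b$. The polynomial

$$\omega=\mathsf T_{b'}\circ\varphi^{\circ j}$$

has degree $N=b'b^j\in[D+1,2D+2]$. Its zero set $E$ has $b'$ points in each level-$j$ interval. By the chain rule, $|\omega'|\ge1$ on $E$.

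*Step 2 (interpolation).* Let $h_i=\log(2\max_{[-1,1]}|\varphi^{\circ i}|)$. Since $|\mathsf T_b(x)|\le(2\max\{1,|x|\})^b$, we have $h_1=\log(2A)$ and $h_{i+1}\le\log(2A)+bh_i$. It follows that $h_j\le2b^{j-1}\log(2A)$, and hence

$$\max_{[-1,1]}|\omega|\le e^{b'h_j}\le e^{2N\log(2A)/b}\le e^{\varepsilon(D+1)/(2k)}.$$

The Lagrange polynomial at $x\in E$ is $\omega(s)/((s-x)\omega'(x))$. By the mean value theorem and Markov's inequality, its absolute value on $[-1,1]$ is at most $N^2\max_{[-1,1]}|\omega|$. Interpolating in one variable at a time gives

$$\max_{[-1,1]^{k-1}}|Q|\le N^{3k}e^{\varepsilon(D+1)/2}\max_{E^{k-1}}|Q|\le C_0e^{\varepsilon D}\max_{E^{k-1}}|Q|\tag{9}$$

for every $Q$ of degree at most $D$ in each variable.

*Step 3 (a short tour).* Call a product of level-$i$ intervals a level-$i$ box. List the points of $E^{k-1}$ in depth-first order through these nested boxes. For $0\le i\le j$, at most $b^{k(i+1)}$ consecutive pairs share a level-$i$ box but no deeper box. Each such pair is at $\ell_\infty$ distance at most $2A^{-i}$. The closed tour thus has length at most

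$$2+\sum_{i\ge0}2b^{k(i+1)}A^{-i}=2+4b^k.$$

*Step 4 (the simplex).* Map $[-1,1]^{k-1}$ onto $\mathbb S_k$ by

$$\nu_a(s)=\frac{1+s_a}2\prod_{l<a}\frac{1-s_l}2\quad(a<k),\qquad\nu_k(s)=\prod_{l<k}\frac{1-s_l}2.$$

Take the images of the $N^{k-1}$ points of the tour. The map is affine in each variable, so (9) gives (iii). The set $E^{k-1}$ lies in a compact subcube of $(-1,1)^{k-1}$ that does not depend on $D$. On that subcube the map is injective, and each $\log\nu_a$ is bounded and Lipschitz. This gives (i) and, by Step 3, (ii). □

### B.2. Proof of Lemma 2

*Step 1 (powers).* Let $U=Z_{\nu'}/Z_\nu$ and $V=Z_{\nu''}/Z_\nu$, so that $0<U,V\le e^2$. For $s\ge0$, the function

$$\frac U{1+sV}=\frac{Z_{\nu'}}{Z_\nu+sZ_{\nu''}}$$

is a ratio divided by $1+s$. Its integral against $\sigma$ is therefore at most $\eta$ in absolute value.

Let $D'=\lceil\log n\rceil+1$ and $Q(s)=\sum_{l\le D'}(-s)^l\int UV^l\,d\sigma$. On $[0,e^{-3}]$, this polynomial differs from that integral by at most $e^{1-D'}\le1/n$. Hence $|Q|\le2\eta$ on this interval.

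Apply Bernstein's lemma to the interval, with $\varrho=e^\varepsilon$. The ellipse contains a disc around $0$ of some radius $\rho_0=\rho_0(\varepsilon)\le e^{-3}$. Cauchy's estimate gives

$$\Big|\int UV^l\,d\sigma\Big|\le2e^2n^\varepsilon\eta\,\rho_0^{-l}\tag{10}$$

for $l\le D'$. For $l>D'$ the left side is at most $e^{2l+2}\le e^{3l}/n$, so (10) holds for all $l\ge0$.

*Step 2 (one denominator).* Let $V_1,\dots,V_l$ be ratios with denominator $Z_\nu$, where $l\ge1$. The polarization identity is

$$V_1\cdots V_l=\frac1{l!}\sum_{\varnothing\ne I\subseteq\{1,\dots,l\}}(-1)^{l-|I|}|I|^l\Big(\frac1{|I|}\sum_{i\in I}V_i\Big)^l.$$

Each average is a ratio with denominator $Z_\nu$. The absolute coefficients sum to at most $2^ll^l/l!\le(2e)^l$. Put $B=2e/\rho_0\ge2e^2$. By (10), a product of $j\ge1$ ratios with a common denominator has integral at most $n^\varepsilon\eta B^j$ in absolute value.

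*Step 3 (several denominators).* Feynman's parametrization states that

$$\prod_{i=1}^jA_i^{-1}=\mathbb E\Big(\sum_{i=1}^j\pi_iA_i\Big)^{-j}$$

for positive numbers $A_i$ and $\pi$ uniform on $\mathbb S_j$. Apply it to the denominators of any $j$ ratios. Their product becomes an average of products with a common denominator, so the bound of Step 2 still holds. It also holds for $j=0$, because $1$ is a ratio. Linearity completes the proof. □

### B.3. Proof of Lemma 3

Partition $\Theta$ into at most $C(d,h)$ *cells* of diameter at most $h\le1$. We choose $h=h(d,B,\varepsilon)$ in Step 3.

*Step 1 (trimming).* For a set $\mathcal A$ of candidates, let $\mathcal D(\mathcal A)$ contain the differences $x_i-x_j$ between members of $\mathcal A$ in a common cell. Let $d'$ be its rank. Choose $u_1,\dots,u_{d'}\in\mathcal D(\mathcal A)$ that span a parallelepiped of maximal volume, with volume $1$ by convention if $d'=0$. By Cramer's rule, every vector in $\mathcal D(\mathcal A)$ has coordinates in $[-1,1]$ in this basis.

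Put $\delta=1/(8d\cdot d!)$. Split the members of each cell into at most $\lceil1/\delta\rceil^d$ groups, within which differences have coordinates in $[-\delta,\delta]$. Delete every group with fewer than $M$ members, leaving a set $\mathcal A'$. Stop if $\mathcal A'$ is empty, or if $\mathcal D(\mathcal A')$ has the same rank and at least half the maximal volume. Otherwise repeat with $\mathcal A'$.

Start from the whole pool. The vectors $nu_l$ are integral, so their Gram determinant is a positive integer. The volume therefore always lies in $[n^{-d},1]$. Each repetition lowers the rank or halves the volume, so there are $O(d^2\log n)$ rounds. Each round has at most $C(d,h)$ groups and deletes at most $C(d,h)M$ candidates. This proves the claims about the partition.

Use the surviving groups and the basis of the last round. If no candidate survives, there is nothing more to prove. If $d'=0$, then $w_i=Z_a$ for $i\in G_a$, and $\|R_S^0\|_B\le B$. Assume from now on that $d'\ge1$.

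*Step 2 (analytic coordinates).* Put $y=(u_l^\top\theta)_{l\le d'}$, so that $\|y\|_\infty\le h$. Take two nonempty sets of retained candidates in one cell. The quotient of their average attractions is a quotient of two averages of terms $e^{\beta^\top y}$ with $\beta\in[-1,1]^{d'}$. It extends holomorphically to the complex polydisc $\|y\|_\infty\le1/(10d)$. It equals $1$ at the origin and stays within $1/4$ of $1$ on the polydisc.

By the stopping rule, $\mathcal D(\mathcal A')$ contains vectors $x_{i_l}-x_{j_l}$, $l\le d'$, whose coordinate matrix has determinant at least $1/2$ in absolute value. Let $a(i)$ denote the group of candidate $i$, and define

$$\zeta_l=Z_{a(i_l)}/Z_{a(j_l)}-1,\qquad l\le d'.$$

The rows of the Jacobian $\mathsf J$ of $y\mapsto\zeta$ at $0$ are the coordinates of the differences of group means. Thus $\mathsf J$ has entries in $[-1,1]$ and differs from the preceding matrix by at most $2\delta$ in each entry. The choice of $\delta$ gives $|\det\mathsf J|\ge1/4$, so $\|\mathsf J^{-1}\|$ is bounded in terms of $d$.

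Cauchy's estimates now give a radius $\rho_1=\rho_1(d)<1/(10d)$ such that $\|\mathsf J^{-1}\zeta'(y)-I\|\le1/2$ for $\|y\|_\infty\le\rho_1$, in the $\ell_\infty$ operator norm. By the contraction proof of the inverse function theorem, $\zeta$ is injective on this polydisc. It also has a holomorphic inverse, with values in this polydisc, on a closed polydisc of radius $\rho=\rho(d)\le1$. Neither radius depends on $h$ or on the pool.

For real $\theta\in\Theta$ we have $|\zeta_l|\le e^h-1\le2h$. If $h\le\min\{\rho_1,\rho/4\}$, every retained candidate therefore satisfies

$$w_i=Z_{a(i)}\,\psi_i(\zeta)\quad\text{on }\Theta.\tag{11}$$

Here $\psi_i$ is holomorphic on the polydisc of radius $\rho$, with $\psi_i(0)=1$ and $|\psi_i-1|\le1/4$.

*Step 3 (expansion).* Let $\nu$ be the group composition of $S$, and put $U_i=Z_{a(i)}/Z_\nu$. These ratios are positive and average to $1$ over $S$. For complex $s$, define

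$$\Phi(s)=\frac{|S|^{-1}\sum_{i\in S}r_iU_i\,\psi_i(s\zeta)}{1+|S|^{-1}\sum_{i\in S}U_i\,(\psi_i(s\zeta)-1)}=\sum_{l\ge0}\Phi_ls^l.$$

By (11), $\Phi(1)=R^0_S$. Put $H=\rho/(2h)\ge2$. For each $\theta\in\Theta$, the function $\Phi$ is holomorphic and bounded by $2$ on $|s|\le H$. Hence

$$\sup_\Theta|\Phi_l|\le2H^{-l}.\tag{12}$$

Next, $\|\zeta_l\|_B\le2B$. Each $\psi_i$ has at most $d^l$ Taylor coefficients of degree $l$, each at most $\rho^{-l}$ in absolute value. Put $L=2dB^2/\rho$. The coefficient of $s^l$ in the numerator of $\Phi$ has $\|\cdot\|_B$ at most $BL^l$. For $l\ge1$, the coefficient in the denominator has $\|\cdot\|_B$ at most $L^l$. By submultiplicativity, $\sum_l\|\Phi_l\|_Bs^l$ is dominated coefficientwise by

$$\frac B{1-Ls}\Big(1-\frac{Ls}{1-Ls}\Big)^{-1}=\frac B{1-2Ls}.$$

Thus $\|\Phi_l\|_B\le B(2L)^l$.

Since $L$ does not depend on $h$, we can choose $h$ so small that also $H\ge(2L)^{1/\varepsilon}$. Let $J=\lfloor\log n/\log H\rfloor$ and $f=\sum_{l\le J}\Phi_l$. Then (12) gives $|R^0_S-f|\le4H^{-J-1}\le4/n$, and

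$$\|f\|_B\le2B(2L)^J\le2Bn^\varepsilon.\qquad\square$$

## Appendix C: Supporting Material for Thompson Sampling

### C.1. Proof of Lemma 4

Suppress $\theta$, and let $S^\star$ attain $V_t$. Define

$$L(S)=(v+W_S)(V_t-R_S)=vV_t-\sum_{i\in S}w_i(r_i-V_t).$$

This function is affine in the indicator vector of $S$. It is nonnegative on the size-$n$ supersets of $S_t$ and vanishes at $S^\star$.

Choose a bijection $\pi:\widetilde S\setminus S_t\to S^\star\setminus S_t$ that fixes common elements, and put $S^i=(S^\star\setminus\{\pi(i)\})\cup\{i\}$. Affinity gives $\sum_iL(S^i)=L(\widetilde S)$. If $i$ is added, then $S^i$ remains feasible, so $V_t-V_{t+1}\le L(S^i)/(v+n/e)$. Average over $i$ and use $L(\widetilde S)\le(v+ne)(V_t-R_{\widetilde S})$. □

### C.2. Proof of Theorem 4

Constants in this proof depend only on $\underline\lambda$ and $\overline\lambda$. We use Lemma 4 of Hong et al. (2026), which states the following for MNL demand with $v=1$. For any law of $(\lambda,\theta)$ on $[\underline\lambda,\overline\lambda]\times\Theta$ and any nonempty set $S$, the one-period feedback $Y^S$ satisfies

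$$I\big((\lambda,\theta);Y^S\big)\ge c\operatorname{tr}\big(\mathrm{Cov}_S\,\mathrm{Cov}(\theta)\big).\tag{13}$$

Here $\mathrm{Cov}_S$ is the covariance matrix of the feature of a uniformly random member of $S$.

*Step 1 (probability matching).* The Bayesian regret is at most $\overline\lambda n\sum_{t<n}\mathbb E[V_t-V_{t+1}]$. By our Lemma 4, the term $t=0$ contributes $O(1)$. For $t\ge1$ and $S\supseteq S_t$, put

$$G(S,\theta)=R_S(\theta)-R_{S_t}(\theta)=\sum_{i\in S\setminus S_t}p_i(S;\theta)\big(r_i-R_{S_t}(\theta)\big).$$

Given the history, $\theta$ and $\tilde\theta$ are independent and identically distributed. Hence

$$\mathbb E[V_t(\theta)-R_{\widetilde S}(\theta)]=\mathbb E[G(\widetilde S,\tilde\theta)-G(\widetilde S,\theta)].$$

*Step 2 (sensitivity).* Let $\bar x_t$ be the mean feature of $S_t$, and put $\delta_i=(x_i-\bar x_t)^\top(\tilde\theta-\theta)$. Give the outside option the feature $x_0=0$, so that $|\delta_0|\le2$. Along the segment from $\theta$ to $\tilde\theta$, the derivative of $p_i(S;\cdot)$ is

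$$p_i\Big(\delta_i-\sum_{j\in S\cup\{0\}}p_j\delta_j\Big),$$

and every $p_j$ is at most $e^2/|S|$. Applying this to $\widetilde S$ and to $S_t$ gives

$$|G(\widetilde S,\tilde\theta)-G(\widetilde S,\theta)|\le\frac Cn\sum_{i\in\widetilde S\setminus S_t}|\delta_i|+\frac{C(n-t)}{nt}\Big(1+\sum_{i\in S_t}|\delta_i|\Big).$$

Let $i_{t+1}$ be the next addition, and define

$$A_t=4I+t\,\mathrm{Cov}_{S_t},\qquad\ell_t=\|x_{i_{t+1}}-\bar x_t\|_{A_t^{-1}},\qquad\beta_t=\|\tilde\theta-\theta\|_{A_t}.$$

Cauchy–Schwarz gives $|\delta_{i_{t+1}}|\le\ell_t\beta_t$ and $\sum_{i\in S_t}|\delta_i|\le\sqrt t\,\beta_t$. Since $i_{t+1}$ is uniform on $\widetilde S\setminus S_t$, Lemma 4 and Step 1 yield

$$n\,\mathbb E[V_t-V_{t+1}]\le C\,\mathbb E\big[(\ell_t+t^{-1/2})\beta_t\big]+C/t.\tag{14}$$

*Step 3 (cumulative bounds).* We have $\ell_t\le1$ and

$$A_{t+1}=A_t+\tfrac t{t+1}(x_{i_{t+1}}-\bar x_t)(x_{i_{t+1}}-\bar x_t)^\top.$$

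Thus $\det A_{t+1}\ge(1+\ell_t^2/2)\det A_t$. Telescoping, as in Abbasi-Yadkori et al. (2011), gives $\sum_t\ell_t^2\le C\log\det(A_n/4)\le Cd\log n$.

Let $\Sigma_t$ be the posterior covariance of $\theta$ after period $t$. Let $I_{t+1}$ be the mutual information between $(\lambda,\theta)$ and the next action and feedback, conditional on the history. Given the history, the action is independent of the parameters. Since $A_{t+1}\succeq A_t$, inequality (13) gives

$$\mathbb E\beta_t^2=2\,\mathbb E\operatorname{tr}(A_t\Sigma_t)\le8+CnI_{t+1}.$$

By the chain rule, $\sum_tI_{t+1}\le\log|\Xi|$. Summing (14) and applying Cauchy–Schwarz proves the Bayesian bound.

*Step 4 (worst case).* Let $\Xi$ be an $n^{-2}$-net of $[\underline\lambda,\overline\lambda]\times\Theta$ with $\log|\Xi|\le Cd\log n$. The regret vectors of randomized policies form a bounded convex subset of $\mathbb R^\Xi$. The Bayesian bound holds for every prior, so the minimax theorem gives one policy with regret at most $Cd\sqrt n\log n$ at every point of $\Xi$.

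Moving a parameter to its nearest net point changes each revenue by $O(n^{-2})$. It also changes each period's vector of Poisson means by $O(n^{-2})$ in $\ell_1$. The law of the history therefore changes by $O(1/n)$ in total variation, and the regret changes by $O(1)$. □
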